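# Gain Conservation and the Constant Payoff Conjecture for Zero-Sum Dynamic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a long zero-sum game says how much is earned, but not when. Sorin, Venel and Vigeral conjectured in 2010 that, whenever the normalized finite-horizon values converge uniformly, some pair of nearly optimal strategies earns the limit value at a constant rate throughout the game. We prove this conjecture for stochastic games with general state and action spaces and for repeated games with private signals. One of the two strategies can be prescribed in advance. When the state is observed, both can be taken Markov, with an explicit error bound. For finite stochastic games we prove more: every pair of optimal strategies of the $n$-stage game has the property, as does every pair that is optimal up to a small power of $n$ in total payoff. Two examples mark the limits of this stronger statement. The results give an approximate analogue of the gain conservation of Wang and Atia in games that have no finite bias.

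## 1 Introduction

Zero-sum stochastic games [11] model two opponents who jointly control a state and exchange a reward at every stage. When the horizon $n$ is long, the total value $V_n$ is often close to $ng$, where the limit value, or gain, $g$ depends on the initial state. It is then natural to expect that good play earns about $mg$ during the first $m$ stages, for every $m\le n$. This is called the *constant payoff property*.

The difficulty is that the gain changes with the state. A play may collect high rewards early while drifting toward states of low gain, and the two effects may cancel exactly at the horizon. With one player and uniform convergence this is impossible, since the first part of such a play would beat the value of a shorter game [13]. With two players, the opponent would act differently in the shorter game, and the argument breaks down. Sorin, Venel and Vigeral [13] showed that some nearly optimal pairs do fail. They conjectured that, under uniform convergence, at least one nearly optimal pair succeeds.

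The known cases all use additional structure. The conjecture holds when a uniform value exists, and hence in finite games [6]. It also holds for absorbing games with compact action sets [14]. In finite *discounted* games, optimal stationary pairs have the property [3]. For finite games with a finite horizon, Ragel and Ziliotto [10] construct a particular asymptotically optimal Markov pair that has it. To our knowledge, two questions remain: *does uniform convergence alone imply the conjecture, and do the actual optimal strategies of a finite $n$-stage game have constant payoff?*

We answer both affirmatively. Our results have a parallel in the vector Bellman theory of Wang and Atia [15] for robust Markov decision processes (MDPs), where conservation of the gain is tied to an asymptotically affine trajectory of the Bellman operator. Our contributions are the following.

**The conjecture, with one strategy prescribed.** Every asymptotically optimal strategy of one player can be paired with an asymptotically optimal strategy of the other so that the payoff is constant. This covers private signals, discounted payoffs, and games without a uniform value (Section 3).

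**Markov strategies with an explicit rate.** When the state is observed, one player can keep the payoff on course by planning for a slightly longer or shorter horizon. The normalized error is of the order of the square root of the normalized error in the values (Section 4).

**All optimal pairs in finite games.** In a finite stochastic game, every pair of $\eta$-optimal strategies has constant payoff up to $C(1+\eta)n^{1-\beta}$ in total payoff, for some $\beta>0$. The strategies may depend on the whole history. For optimal pairs we also obtain a pathwise statement (Section 5).

*Roadmap.* Section 2 sets up the models and the accounting identity behind the proofs. Sections 3–5 state the three results and outline their proofs. The appendices contain the complete arguments.

## 2 Problem Formulation and Preliminaries

Stages are numbered $t=0,1,\dots$, and the stage reward $r_t$ lies in $[0,1]$. Player 1 maximizes and player 2 minimizes. A strategy is a behavior strategy, or a private initial lottery over finitely many of them. We write $\|\cdot\|$ for the supremum norm. We consider two models.

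**Observed state.** The state space $S$ and the action spaces $A,B$ are measurable spaces, with a measurable reward $r(i,a,b)$ and a transition kernel $p(\cdot\mid i,a,b)$. The players observe the states $S_t$ and the past actions $A_t,B_t$. For mixed actions $x,y$, the local game with continuation $f$ has payoff
$$L_i(x,y,f):=r(i,x,y)+\int f\,dp(\cdot\mid i,x,y).$$
We make the usual dynamic programming assumption. There is a linear space of bounded measurable functions, containing the constants, such that for each $f$ in it the local games have a value $(Tf)(i)$, the function $Tf$ lies in the same space, and both players have measurable $\varepsilon$-optimal selectors for every $\varepsilon>0$. This covers finite games and compact continuous games [7], as well as the robust MDPs of [15]. A strategy is *Markov* if it depends only on the stage and the current state.

**Private signals.** Hidden states, actions and signals form finite sets, and each player remembers his own actions and signals. A *position* $i$ is a finitely supported joint law of the hidden state and the two players' private information. One-stage rules $x,y$ map private information to mixed actions. They determine an expected reward $r(i,x,y)$ and a next position $\phi(i,x,y)$. Here $S$ is any set of positions stable under $\phi$, and
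$$(Tf)(i):=\sup_x\inf_y\{r(i,x,y)+f(\phi(i,x,y))\}.$$
Strategies are those of the original game and use private information only.

**Payoffs.** For summable weights $\theta\ge0$, let $V_\theta(i)$ be the value of the game with payoff $\mathbb E_i\sum_t\theta_tr_t$, and put $|\theta|:=\sum_t\theta_t$. The total value of the $n$-stage game is $V_n=T^n0$. A strategy is *$\eta$-optimal* if it guarantees the value up to $\eta$ from the given initial state. In the $n$-stage game, $\eta$ always refers to the total payoff. Our standing hypothesis is that, for some function $g$,
$$\|V_n/n-g\|\longrightarrow0.\tag{U}$$
The *surplus* of a strategy pair after $m$ stages is
$$s_m:=\mathbb E_i\sum_{t<m}r_t-m\,g(i).$$

**Conjecture** (Sorin, Venel and Vigeral [13]; see also [10]). *Under (U), for every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and all $i\in S$, some pair of $\varepsilon n$-optimal strategies of the $n$-stage game satisfies $\max_{m\le n}|s_m|\le\varepsilon n$.*

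**Gain first, bias second.** With an observed state, define the *gain drift* and the *balance* by
$$d_m:=\mathbb E_i\,g(S_m)-g(i),\qquad Y_m:=s_m+(n-m)d_m.\tag{1}$$
Either player can switch to optimal play at stage $m$, so asymptotically optimal pairs have $Y_m=o(n)$. The problem is therefore to control $d_m$.

For robust MDPs, Wang and Atia show that a finite gain-bias certificate is equivalent to a trajectory $T(h+tg)=h+(t+1)g+o(1)$ [15, Section 4]. The stationary pair selected by their certificate satisfies $Pg=g$ and $r+Ph=g+h$. Its drift is zero and its surplus is bounded.

Such a certificate need not exist here. However, $Pg=g$ is exactly what remains when the identities $r+P(h+tg)=h+(t+1)g$ at two values of $t$ are subtracted, and this operation does not require a bias. Sections 3 and 4 apply it to two nearby points of an approximate trajectory. Section 5 applies it to the tangent of a curved one.

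## 3 Constant payoff under uniform convergence

Say that weights have *$K$ steps* if they are constant on each of at most $K$ consecutive finite intervals starting at $0$, and vanish afterwards. A sequence of weights $(\theta^n)$ is *regular* if the following hold:

1. $\sup_n|\theta^n|<\infty$ and $\sup_t\theta^n_t\to0$.
2. For every $\varepsilon>0$ there is $K$ such that each $\theta^n$ is within $\ell^1$-distance $\varepsilon$ of nonnegative weights with $K$ steps.

The uniform weights on $n$ stages are regular. So are the discounted weights $\lambda_n(1-\lambda_n)^t$ with $\lambda_n\to0$, as one sees by using intervals of length $\lceil\varepsilon/\lambda_n\rceil$ and dropping the tail.

**Theorem 3.1 (Constant payoff).** *Assume (U) in either model. Let $(\theta^n)$ be regular with $|\theta^n|=1$, and let $i_n\in S$ be arbitrary. Let $\tau_n$ be any $o(1)$-optimal strategies of player 2 in the $\theta^n$-weighted games from $i_n$. Then player 1 has $o(1)$-optimal strategies $\sigma_n$ in these games such that*
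$$\sup_{m\ge0}\Big|\sum_{t<m}\theta^n_t\big(\mathbb E^{\sigma_n,\tau_n}_{i_n}r_t-g(i_n)\big)\Big|\longrightarrow0.$$
*In particular, the conjecture and its discounted analogue hold.*

*Proof sketch.* Cut the game into $K$ blocks. Against $\tau_n$, the block surpluses that player 1 can produce with nearly optimal strategies form a convex subset of $\mathbb R^K$. Given a direction $w$, multiply the weights of block $k$ by $1+\varepsilon w_k$. The value per unit weight is still close to $g$, and an optimal strategy for the new weights is nearly optimal for the old ones. Subtracting the two players' guarantees shows that the convex set reaches the origin in direction $w$, up to $o(1)$. Hence it cannot be separated from the origin. Appendix B gives the details. ∎

**Remark 1.** The theorem applies to repeated games with incomplete information on both sides [7] and to absorbing games with incomplete information [18]. Their values converge uniformly in the prior. Every reachable position is a public mixture of initial ones, so (U) follows. These games have no uniform value in general.

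## 4 Markov strategies by horizon steering

With an observed state, the lottery can be replaced by a deterministic schedule. Put
$$\Delta:=1+\max_{k\le2n}\|V_k-kg\|,\qquad \ell:=\big\lceil\sqrt{n\Delta}\,\big\rceil.$$
Under (U), $\ell=o(n)$. A player *plans for horizon $N$* at stage $t<N$ if he uses a measurable $(1/n)$-optimal selector of the local games with continuation $V_{N-t-1}$.

**Algorithm 1: Horizon steering** (for $\ell\le n/8$)

*Input:* an initial state $i$ and a strategy $\tau$ of player 2 that always plans for horizon $n$.

1. Let $n'$ be the largest multiple of $\ell$ with $n'\le n-\ell$. Divide the first $n'$ stages into blocks of length $\ell$.
2. At the first stage $m$ of each block, compute the expected surplus $s_m$ against $\tau$. Give the block the sign $\varsigma=+1$ if $s_m\ge0$, and $\varsigma=-1$ otherwise.
3. If $m=0$ or the sign has changed, set $q:=\lceil\ell(n-m)/n\rceil$. Otherwise keep $q$.
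4. Throughout the block, plan for horizon $n+\varsigma q$.
5. From stage $n'$ on, plan for horizon $n$.

The numbers $s_m$ are expectations, so the schedule is fixed before play begins. The output is therefore a Markov strategy.

**Theorem 4.1 (Markov constant payoff).** *In the observed-state model, fix $n$, $i$, and a strategy $\tau$ of player 2 that always plans for horizon $n$. Then $\tau$ is Markov and $1$-optimal, and player 1 has a $13\ell$-optimal Markov strategy $\sigma$ such that, under $(\sigma,\tau)$,*
$$\max_{m\le n}|s_m|\le33\ell.$$

*Proof sketch.* While the sign is constant, player 1 keeps $Y+\varsigma qd$ from falling and player 2 keeps $Y$ from rising, each up to $2\Delta$. Thus $\varsigma d$ cannot fall by more than $4\Delta/q$. By (1), this stops the surplus from moving far in its current direction. Planning for a wrong horizon costs $O(\ell/n)$ per stage, and each change of sign costs $O(\Delta)$. Both totals are $O(\ell)$. See Appendix C. ∎

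## 5 All optimal pairs in finite games

Now let $S$, $A$ and $B$ be finite, with the state observed. Bewley and Kohlberg [1] proved that there are an integer $M\ge2$ and vectors $h_1,\dots,h_{M-1}\in\mathbb R^S$ such that
$$\|V_n-\gamma(n)\|=O(\log n),\qquad \gamma(t):=tg+\sum_{l=1}^{M-1}t^{l/M}h_l.\tag{2}$$
The curve $\gamma$ takes the place of the affine trajectory. Optimal actions need not conserve $g$, but we show that they conserve the velocity $\gamma'$ up to a summable error.

For a state $i$, mixed actions $x,y$ and a vector $f$, define the residuals
$$u_a:=L_i(a,y,f)-f_i,\qquad w_b:=L_i(x,b,f)-f_i,$$
and their excess above a level $R$,
$$e_R:=\sum_a x_a(|u_a|-R)^++\sum_b y_b(|w_b|-R)^+.$$

**Lemma 5.1 (Conservation of velocity).** *There is $\alpha\in(0,1)$ such that, for all sufficiently large $t$, all $i,x,y$, and all $f$ with $\|f-\gamma(t)\|\le t^\alpha$,*
$$t\,\big|p(i,x,y)^\top\gamma'(t)-\gamma_i'(t)\big|\le t^{-\alpha}+3e_{t^\alpha}.$$

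The verification argument of [15] bounds bias residuals by gain drift. Lemma 5.1 goes the other way: only large residuals can produce a significant drift.

**Theorem 5.2 (All nearly optimal pairs).** *For every finite stochastic game there are $C<\infty$ and $\beta\in(0,1)$ with the following property. For every $n$, every initial state, every $\eta\ge0$ and every pair of $\eta$-optimal strategies of the $n$-stage game,*
$$|d_m|\le C(1+\eta)(n-m)^{-\beta}\quad(m<n),\qquad \max_{m\le n}|s_m|\le C(1+\eta)\,n^{1-\beta}.$$

*Proof sketch.* A large residual offers one of the players a profitable deviation. So the probability that a residual above $R$ ever occurs in play is $O(\eta/R)$. Until one does, (2) and Lemma 5.1 make $\gamma'_{S_t}(n-t)$ a martingale up to summable errors. This bounds the drift, and (1) then bounds the surplus. See Appendix D. ∎

**Corollary 5.3 (Pathwise form).** *There is a constant $C'$, depending only on the finite game, such that every pair of optimal strategies of the $n$-stage game satisfies*
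$$\mathbb E\max_{m\le n}\Big|\sum_{t<m}\big(r_t-g(S_t)\big)\Big|\le C'n^{1-\beta/2}.$$

The next result, proved in Appendix E, shows that approximate optimality is needed in Theorem 3.1. It also shows that a tolerance $\eta=o(n)$ is not enough for the conclusion $\max_m|s_m|=o(n)$ in Theorem 5.2.

**Proposition 5.4 (Two obstructions).**

*(A) There is a game with countably many states, two actions per player and $\sup_k\|V_k-kg\|\le1$ such that, for every even $n$, every optimal pair from a suitable state has $s_{n/2}=n/4$.*

*(B) There is a finite game with two states in which, for even $n\to\infty$, some pairs of $O(n^{4/5})$-optimal strategies have $s_{n/2}$ of order $n$.*

## 6 Conclusion

Uniform convergence of the values is enough for the constant payoff conjecture, with or without private signals. In finite games the property holds for all optimal play and tolerates polynomially large errors in total payoff. In each proof, comparing the game with slightly longer or reweighted versions of itself does the work of the gain equation in a gain-bias certificate.

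**Limitations.** The strategies in Theorems 3.1 and 4.1 depend on the initial state, and we do not obtain stationary strategies for general discounted games. We do not claim that the rate in Theorem 4.1 is sharp. The exponent $\beta$ depends on the game and is not explicit.

---

**Appendix organization.** Appendix A places the results in the literature. Appendices B, C and D prove the three theorems, and Appendix E gives the two examples.

## A Related work

**Constant payoff.** The one-player theorem and the conjecture are from [13]. Absorbing games are treated in [14]. Weighted evaluations of finite absorbing games and of smooth games are treated in [9]. The closest results are [3], for optimal stationary pairs in finite discounted games, and [10], which builds a finite-horizon pair from those discounted strategies. Theorem 5.2 with $\eta=0$, applied to backward-induction strategies, implies the main theorem of [10] with exact optimality and a polynomial rate. Our proofs use neither [3] nor [10].

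**Trajectories of Bellman operators.** Invariant half-lines go back to Kohlberg [5]. From [15] we take the link between asymptotically affine trajectories and gain conservation; the separate accounting of gain drift and residuals has a counterpart there. That paper concerns certificates and planning, and does not consider the constant payoff problem. For the operator approach in general, see [12].

**Other ingredients.** Lemma B.1 is a form of Ziliotto's Tauberian theorems [16, 17], and we include its short proof. Differentiating the value of a matrix game is classical [8], and Puiseux expansions in the discount rate are central to [3]. Part (A) of Proposition 5.4 is in the spirit of the counterexample in [13]. Part (B) uses the standard device of a statistical test backed by a punishment.

## B Proof of Theorem 3.1

### B.1 Weighted values

Suppose that $\theta$ is positive on a finite initial interval and zero afterwards. Let $\theta^+$ be its left shift. In both models the value exists and satisfies the standard recursion [7, Chapter IV]
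$$V_\theta=\theta_0\,T(V_{\theta^+}/\theta_0).\tag{3}$$

With an observed state, this is backward induction. With private signals, the game is finite and has optimal behavior strategies. Against a strategy whose first rule is $y$, player 1 can use any rule $x$ and then reply optimally from $\phi(i,x,y)$. Hence
$$V_\theta(i)\ge\inf_y\sup_x\{\theta_0r(i,x,y)+V_{\theta^+}(\phi(i,x,y))\}.$$
Symmetrically, $V_\theta(i)$ is at most the corresponding $\sup\inf$. Weak duality gives (3).

Such weights are dense among nonnegative summable sequences, and payoffs are $1$-Lipschitz in $\theta$ for the $\ell^1$ norm. So $V_\theta$ exists for all $\theta$ and is $1$-Lipschitz. In both models $T$ is nonexpansive.

**Lemma B.1.** *Under (U), every regular sequence satisfies $\|V_{\theta^n}-|\theta^n|g\|\to0$.*

*Proof.* Fix $\kappa>0$. By (U), there is $C_\kappa$ with $\|V_{\lfloor h\rfloor}-hg\|\le\kappa h+C_\kappa$ for all real $h\ge0$. Comparing $T^Lf$ with $T^LV_{\lfloor h\rfloor}=V_{\lfloor h+L\rfloor}$ gives
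$$\|T^Lf-(h+L)g\|\le\|f-hg\|+2\kappa(h+L)+2C_\kappa.\tag{4}$$

Let $\theta$ have $K$ steps, with positive levels at most $c$. Suppose that its first step has level $c_1$ and length $L$, and let $\theta'$ be the remaining weights. By (3), $V_\theta=c_1T^L(V_{\theta'}/c_1)$. Apply (4) with $h=|\theta'|/c_1$ and use induction on the number of steps. This gives
$$\|V_\theta-|\theta|g\|\le2K(\kappa|\theta|+cC_\kappa).$$
By continuity, the bound also holds when some levels are zero.

Now approximate each $\theta^n$ within $\varepsilon$ by weights with $K$ steps. Truncating their levels at $\sup_t\theta^n_t$ only improves the approximation. Therefore
$$\limsup_n\|V_{\theta^n}-|\theta^n|g\|\le2\varepsilon+2K\kappa\big(\sup_n|\theta^n|+\varepsilon\big).$$
Let $\kappa\downarrow0$, and then $\varepsilon\downarrow0$. ∎

### B.2 The separation argument

*Step 1: a convex set of block surpluses.* Fix an integer $K\ge2$ and put $\varepsilon:=1/K$. Partition the stages into consecutive intervals $I^n_1,\dots,I^n_K$, each of $\theta^n$-mass at most $\varepsilon+\sup_t\theta_t^n$. For a strategy $\sigma$, define $G^n(\sigma)\in\mathbb R^K$ by
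$$G^n_k(\sigma):=\sum_{t\in I_k^n}\theta^n_t\big(\mathbb E_{i_n}^{\sigma,\tau_n}r_t-g(i_n)\big).$$
Let $\Sigma_n$ be the set of $3\varepsilon$-optimal strategies of player 1. It is closed under finite lotteries, so $G^n(\Sigma_n)$ is convex. Lemma B.1 and the assumption on $\tau_n$ give, uniformly in $\sigma$,
$$\sum_kG_k^n(\sigma)\le o(1).\tag{5}$$

*Step 2: this set approaches the origin.* Suppose that its $\ell^1$-distance from the origin is at least $\kappa>0$ along a subsequence. By separation, there are $w^n\in[-1,1]^K$ with
$$\sum_kw^n_kG_k^n(\sigma)\le-\kappa\qquad(\sigma\in\Sigma_n).\tag{6}$$
Put $\tilde\theta_t^n:=(1+\varepsilon w_k^n)\theta_t^n$ for $t\in I_k^n$. These weights are regular, because the multiplication adds at most $K$ steps to any step approximation.

Let $\tilde\sigma_n$ be $(1/n)$-optimal for $\tilde\theta^n$. Since $\|\tilde\theta^n-\theta^n\|_1\le\varepsilon$, it is $(2\varepsilon+1/n)$-optimal for $\theta^n$. It therefore belongs to $\Sigma_n$ for large $n$. Lemma B.1 applied to $\tilde\theta^n$ gives
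$$\sum_k(1+\varepsilon w_k^n)G_k^n(\tilde\sigma_n)\ge-o(1).$$
Subtracting (5) yields $\varepsilon\sum_kw_k^nG_k^n(\tilde\sigma_n)\ge-o(1)$. This contradicts (6).

*Step 3: conclusion.* Choose $\sigma_n\in\Sigma_n$ with $\|G^n(\sigma_n)\|_1\to0$. Each partial sum in the theorem consists of complete blocks and at most one incomplete block. Its absolute value is thus at most $\varepsilon+o(1)$, uniformly in $m$. A diagonal choice with $K\to\infty$ proves the theorem.

Taking uniform weights gives the conjecture. The threshold $n_0$ is independent of the initial state because the sequence $(i_n)$ was arbitrary. ∎

## C Proof of Theorem 4.1

Summing the local guarantees shows that $\tau$ is $1$-optimal. If $\ell>n/8$, every Markov strategy $\sigma$ satisfies the remaining bounds. So assume $\ell\le n/8$, and let $\sigma$ be the output of Algorithm 1. Then
$$\Delta n/\ell\le\ell,\qquad \Delta\le\ell/8.$$

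Call a maximal sequence of consecutive blocks with the same sign a *run*. There are at most $n/\ell$ runs. For a run starting at $m$, put $k:=n-m$. Since $k\ge\ell$, we have $\ell k/n\ge1$, and so
$$\ell k/n\le q\le2\ell k/n\le k/4,\qquad q\le\ell.$$
In particular, the planned horizon $N=n+\varsigma q$ lies in $[n',2n]$.

*Step 1: the two guarantees.* While player 1 plans for horizon $N$, the quantity
$$\mathbb E\Big[\sum_{t'<t}r_{t'}+V_{N-t}(S_t)\Big]$$
falls by at most $1/n$ per stage, against any opponent. It differs from $Ng(i)+s_t+(N-t)d_t$ by at most $\Delta-1$. Hence, for every $t$ in the run, including its right endpoint, and against any opponent,
$$(Y_t-Y_m)+\varsigma q\,(d_t-d_m)\ge-2\Delta.\tag{7}$$
Likewise $Y_t-Y_{n'}\ge-2\Delta$ for $t\ge n'$. The same argument for player 2 shows that, against $\tau$,
$$Y_t-Y_m\le2\Delta\qquad(0\le m\le t\le n).\tag{8}$$

*Step 2: near optimality.* Fix any opponent and a stage $t$ in a run starting at $m$. Put $L:=t-m$ and $\Lambda:=Y_m-Y_t$. We bound $\Lambda$ from above, so assume $\Lambda>0$. By (7),
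$$\Lambda\le2\Delta+q|d_t-d_m|.$$
By (1),
$$-\Lambda=\sum_{t'=m}^{t-1}\big(\mathbb Er_{t'}-\mathbb Eg(S_m)\big)+(k-L)(d_t-d_m),$$
and the sum has absolute value at most $L$.

If $L\le k/2$, then $|d_t-d_m|\le2(L+\Lambda)/k$, so $\Lambda\le2\Delta+2qL/k+\Lambda/2$. If $L>k/2$, then $|d_t-d_m|\le1<2L/k$. In both cases,
$$\Lambda\le4\Delta+4qL/k\le4\Delta+8\ell L/n.$$
Sum over the runs and the final segment, starting from $Y_0=0$. This gives
$$Y_t\ge-12\ell-2\Delta\qquad(t\le n).\tag{9}$$
The expected total payoff is $ng(i)+Y_n\ge V_n(i)-12\ell-3\Delta$. Thus $\sigma$ is $13\ell$-optimal.

*Step 3: the surplus against $\tau$.* By (8) and (9), $|Y_t|\le13\ell$ for all $t$.

The surplus moves by at most $1$ per stage. At the start $m$ of a run, either $m=0$ or the sign changed during the previous block. So $|s_m|\le\ell$, and (1) gives $k|d_m|\le14\ell$.

For $t$ in the run, (7) and (8) give $\varsigma(d_t-d_m)\ge-4\Delta/q$. Therefore
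$$\varsigma(n-t)d_t\ge-14\ell-4\Delta k/q\ge-18\ell,$$
and hence
$$\varsigma s_t=\varsigma Y_t-\varsigma(n-t)d_t\le31\ell.$$
Also $\varsigma s_t\ge-\ell$, because $\varsigma s$ is nonnegative at the start of every block of the run. Thus $|s_t|\le31\ell$ for $t\le n'$. Fewer than $2\ell$ stages remain after $n'$, which gives the bound $33\ell$. ∎

## D Proofs for finite games

We use the following standard facts [2, 4]. Sets defined by first-order formulas from semialgebraic data are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $\varphi$ of one variable is eventually $C^1$. Unless it is eventually zero, there are $c\ne0$ and a rational *exponent* $\mu$ such that
$$\varphi(t)\sim ct^\mu,\qquad t\varphi'(t)/\varphi(t)\to\mu\qquad(t\to\infty).$$
In particular, $\varphi$ is polynomially bounded, and $t\varphi'(t)\to0$ if $\varphi$ is bounded.

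### D.1 Proof of Lemma 5.1

For $t,R\ge1$, define the semialgebraic function
$$\Phi(t,R):=\sup\Big\{t\big|p(i,x,y)^\top\gamma'(t)-\gamma'_i(t)\big|-3e_R\Big\},$$
where the supremum is over all $i,x,y$ and all $f$ with $\|f-\gamma(t)\|\le R$. We first show that $\limsup_t\Phi(t,R)\le0$ for each fixed $R$.

*Step 1: differentiate along a curve.* Suppose not. Then there is $c>0$ such that $\Phi(t,R)>c$ for all large $t$. Select semialgebraic functions $i,x,y,f$ of $t$ at which the expression in braces exceeds $c$. For large $t$, the state $i$ is constant and the other functions are $C^1$.

Put $z:=L_i(x,y,f)-f_i=\sum_ax_au_a$. Since $\sum_ax_a'=\sum_by_b'=0$, the product rule gives
$$z'=\sum_ax_a'u_a+\sum_by_b'w_b+p(i,x,y)^\top f'-f_i'.$$
The function $f-\gamma$ is bounded, so $t(f'-\gamma')\to0$. Consequently,
$$t\big|p(i,x,y)^\top\gamma'-\gamma_i'\big|\le t|z'|+\sum_at|x_a'u_a|+\sum_bt|y_b'w_b|+o(1).\tag{10}$$

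*Step 2: bound each term.* The quantities $u_a$, $w_b$ and $z$ are $O(t)$. If $x_a$ is eventually zero or has exponent below $-1$, then $t|x'_au_a|\to0$. Otherwise its exponent lies in $[-1,0]$. In that case $t|x_a'|\le\frac32x_a$ eventually, and $tx_a'\to0$. Using $|u_a|\le R+(|u_a|-R)^+$, we obtain in both cases
$$t|x_a'u_a|\le\tfrac32x_a(|u_a|-R)^++o(1).$$
The same bound holds for $y_b$ and $w_b$. So the two sums in (10) total at most $\frac32e_R+o(1)$.

If $z$ is bounded, then $tz'\to0$. Otherwise its exponent lies in $(0,1]$, and eventually $t|z'|\le\frac32(|z|-R)^+$. By convexity, $(|z|-R)^+\le e_R$.

The right side of (10) is therefore at most $3e_R+o(1)$. This contradicts the choice of the curve.

*Step 3: let $R$ grow.* Let $t_*(R)$ be the infimum of those $t_1\ge1$ such that $\Phi(t,R)\le1/R$ for all $t\ge t_1$. It is semialgebraic, and it is finite by Steps 1–2. So there is an integer $J\ge2$ with $t_*(R)<R^J$ for all large $R$. Take $\alpha:=1/J$ and $R:=t^\alpha$. Then $\Phi(t,t^\alpha)\le t^{-\alpha}$ for all large $t$. ∎

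### D.2 Proof of Theorem 5.2

Put $\beta:=\min\{\alpha,1/M\}$. Constants $C$ depend only on the game and may change from line to line. By Kuhn's theorem we may take the pair $(\sigma,\tau)$ to be behavior strategies.

Let $\mathcal F_t$ be generated by the history up to and including $S_t$, and let $x_t,y_t$ be the mixed actions at stage $t$. Define
$$Q_t:=\sum_{t'<t}r_{t'}+V_{n-t}(S_t)\quad(t\le n),\qquad Q_{n+1}:=Q_n,$$
$$U_t(a):=L_{S_t}(a,y_t,V_{n-t-1})-V_{n-t}(S_t),$$
$$W_t(b):=L_{S_t}(x_t,b,V_{n-t-1})-V_{n-t}(S_t).$$
Then $\mathbb E[Q_{t+1}-Q_t\mid\mathcal F_t,A_t]=U_t(A_t)$, and similarly for $W_t(B_t)$. All expectations are under $(\sigma,\tau)$, and a first time is set to $n$ if it does not occur.

*Step 1: large residuals are rare.* Fix $\rho>0$. Call stage $t$ *exceptional* if $|U_t(A_t)|>\rho$ or $|W_t(B_t)|>\rho$, and let $\zeta$ be the first exceptional stage. We claim that
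$$\mathbb P(\zeta<n)\le8\eta/\rho.\tag{11}$$

Let $\zeta_1$ be the first stage with $U_t(A_t)<-\rho$. Player 2 can follow $\tau$ through stage $\zeta_1$ and play optimally afterwards. Against $\sigma$, this holds the payoff to at most $\mathbb EQ_{\zeta_1+1}$. Hence
$$\mathbb EQ_{\zeta_1+1}\ge V_n(i)-\eta.$$
Player 1 can draw his actions from $\sigma$, discard the draw at stage $\zeta_1$, and play optimally from that stage on. The discarded draw is conditionally independent of the opponent's action, so against $\tau$ this earns at least $\mathbb EQ_{\zeta_1}$. Hence
$$\mathbb EQ_{\zeta_1}\le V_n(i)+\eta.$$
Subtracting gives
$$-2\eta\le\mathbb E[U_{\zeta_1}(A_{\zeta_1});\,\zeta_1<n]\le-\rho\,\mathbb P(\zeta_1<n).$$

Next let $\zeta_2$ be the first stage with $\max_aU_t(a)>\rho$. Both players know this before they act. Player 2 can switch to optimal play at $\zeta_2$, so $\mathbb EQ_{\zeta_2}\ge V_n(i)-\eta$. Player 1 can use a maximizing action at $\zeta_2$ and then play optimally, so
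$$\mathbb EQ_{\zeta_2}+\rho\,\mathbb P(\zeta_2<n)\le V_n(i)+\eta.$$

Thus each of the events $\{\zeta_1<n\}$ and $\{\zeta_2<n\}$ has probability at most $2\eta/\rho$. Outside them, $|U_t(A_t)|\le\rho$ at every stage. The symmetric argument for $W$ proves (11).

*Step 2: the drift in one stage.* Fix $m<n$ and put $k:=n-m$. Since $|d_m|\le1$, we may assume that $k$ exceeds a constant depending only on the game. Take $\rho:=k^\alpha-1\ge k^\alpha/2$.

For $t<m$, put $j:=n-t-1\ge k$. By (2), $\|V_j-\gamma(j)\|\le j^\alpha$, so Lemma 5.1 applies at time $j$ with $f=V_j$.

Because $\|V_{j+1}-V_j\|\le1$, the residuals $u_a,w_b$ differ from $U_t(a),W_t(b)$ by at most $1$. Their absolute values are at most $j+1$. Hence $(|u_a|-j^\alpha)^+$ is at most $j$, and it vanishes unless $|U_t(a)|>\rho$. The same holds for $w_b$. Writing $\pi_t:=\mathbb P(t\text{ is exceptional}\mid\mathcal F_t)$, we obtain
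$$e_{j^\alpha}\le2j\pi_t.$$

Put $X_t:=\gamma'_{S_t}(n-t)$. Lemma 5.1 and the bound $\|\gamma'(j+1)-\gamma'(j)\|\le Cj^{-1-1/M}$ give
$$\big|\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]\big|\le Cj^{-1-\beta}+6\pi_t.\tag{12}$$

*Step 3: the total drift.* Let $\nu:=\min\{\zeta+1,m\}$. The event $\{t<\nu\}$ belongs to $\mathcal F_t$, and
$$\mathbb E\sum_{t<\nu}\pi_t=\mathbb P(\zeta<m).$$
Summing (12) therefore yields
$$|\mathbb EX_\nu-X_0|\le Ck^{-\beta}+6\,\mathbb P(\zeta<n).$$
For all $t\le m$ we have $|X_t-g(S_t)|\le Ck^{-\beta}$. Also $S_\nu=S_m$ unless $\zeta<n$. With (11), this gives
$$|d_m|\le Ck^{-\beta}+7\,\mathbb P(\zeta<n)\le C(1+\eta)k^{-\beta}.$$

*Step 4: the surplus.* Either player can switch to optimal play at any stage $m\le n$, so $|\mathbb EQ_m-V_n(i)|\le\eta$. By (2), $\|V_j-jg\|\le Cn^{1-\beta}$ for all $j\le n$. Hence $|Y_m|\le\eta+Cn^{1-\beta}$. Finally, (1) gives
$$|s_m|\le|Y_m|+(n-m)|d_m|\le C(1+\eta)n^{1-\beta}.\qquad∎$$

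### D.3 Proof of Corollary 5.3

After a history of positive probability, the continuations of an optimal pair are best replies to each other. Otherwise one player could gain by changing his play after that history alone. They are therefore optimal in the continuation game.

Put $\xi_t:=r_t-g(S_t)$ and $Z_m:=\mathbb E[\sum_{t=m}^{n-1}\xi_t\mid\mathcal F_m]$. In the continuation game at stage $m$, the quantity $Z_m$ is the final surplus minus the sum of the drifts. Theorem 5.2 with $\eta=0$ gives $|Z_m|\le D:=Cn^{1-\beta}$ almost surely. Since $|\xi_t|\le1$ and $\xi_t$ is $\mathcal F_{t+1}$-measurable,
$$\mathbb E\Big(\sum_{t<n}\xi_t\Big)^2\le n+2\sum_{t<n}\mathbb E[\xi_tZ_{t+1}]\le n(1+2D).$$
The process $\sum_{t<m}\xi_t+Z_m$ is a martingale with final value $\sum_{t<n}\xi_t$. Doob's inequality gives
$$\mathbb E\max_{m\le n}\Big|\sum_{t<m}\xi_t\Big|\le D+2\sqrt{n(1+2D)}\le C'n^{1-\beta/2}.\qquad∎$$

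## E Proof of Proposition 5.4

### E.1 Exact optimality can force a nonconstant payoff

For every even $n$, take states $(n,m)$ with $0\le m\le n/2$, and put
$$z_m:=\frac{n/2-m}{n-m}.$$
The state $(n,n/2)$ is absorbing with reward $0$. At $(n,m)$ with $m<n/2$, each player either continues or quits.

- If both continue, the reward is $1$ and the next state is $(n,m+1)$.
- Otherwise, play moves to an absorbing state with reward $z_m$. The current reward is $0$ if only player 1 quits, $1$ if only player 2 quits, and $z_m$ if both quit.

By quitting at once, either player guarantees $kz_m$ up to $1$ in the $k$-stage game. Thus $g(n,m)=z_m$ and $\|V_k-kg\|\le1$.

We have $1+(n-m-1)z_{m+1}=(n-m)z_m$. Backward induction then gives $V_{n-m}(n,m)=(n-m)z_m$. Indeed, after subtracting this number, the local game is
$$\begin{pmatrix}0&1-z_m\\-z_m&0\end{pmatrix},$$
with continuing listed first. Since $0<z_m<1$, continuing is strictly dominant for both players.

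As in Appendix D.3, an optimal pair remains optimal along its path. From $(n,0)$ it therefore continues for $n/2$ stages and earns $1$ at each. Since $g(n,0)=1/2$, we get $s_{n/2}=n/4$. ∎

### E.2 A sublinear tolerance is not enough in finite games

We use rewards in $[-1,1]$; an affine change puts them in $[0,1]$. There is an active state, and an absorbing state with reward $-1$. At the active state each player chooses among *pass*, *work* and *risk*. If either passes, the reward is $0$. Otherwise it is $1$. Absorption occurs exactly when both risk. By passing, either player secures $0$, so $V_k=0$ at the active state and $V_k=-k$ at the absorbing one.

*The strategies.* At stage $t<n/2$, put $j:=n-t-1$. Each player risks with probability $j^{-1/2}$ and works otherwise. He also keeps an account, to which he adds $0$, $1$ or $1-\sqrt j$ when his opponent passes, works or risks, respectively. He passes forever from stage $n/2$, or as soon as his account exceeds $n^{4/5}$ in absolute value. The account is frozen when he starts passing or when play is absorbed.

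*Near optimality.* Fix one player's strategy and any opponent. Given the history and the opponent's action, the expected increment of the process $Q_t$ of Appendix D.2 equals the increment of this player's account. Hence
$$|\mathbb EQ_m|\le n^{4/5}+\sqrt n\qquad(m\le n).$$
Taking $m=n$ shows that both strategies are $O(n^{4/5})$-optimal.

*The surplus.* First suppose that both players ignore their accounts and do not pass before stage $n/2$. Each account is then a martingale of variance at most $n^{3/2}$. By Kolmogorov's inequality, the probability that either crosses the threshold is at most $2n^{-1/10}$. The probability of being active at stage $n/2$ is
$$\prod_{j=n/2}^{n-1}(1-1/j)\longrightarrow\tfrac12.$$
The actual play coincides with this one until a threshold is crossed. So $d_{n/2}\to-1/2$, and
$$s_{n/2}=\mathbb EQ_{n/2}-\tfrac n2\,d_{n/2}=\tfrac n4+o(n).\qquad∎$$
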